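# A Short Proof of Predictable Progress on Isotropic Gaussian Random Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benning and Döring proved that gradient span algorithms with continuous prefactors behave deterministically on scaled isotropic Gaussian random functions when the number of steps is fixed and the dimension tends to infinity. We give a short, self-contained proof. A sequence of reflections turns the random function, in distribution, into an explicit deterministic function plus a remainder, and a chi-square bound shows that the algorithm hardly notices the remainder. The only regularity we require is that the paths are differentiable and that the function and its gradient have continuous mean and covariance. The argument needs no strict positive definiteness, and it gives exponentially small deviation probabilities for starting points of fixed length.

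## 1 Introduction

An optimizer that is restarted on a large non-convex problem often produces nearly the same cost curve as before. Benning and Döring (2026) call this *predictable progress*. Their main result, Theorem 12, establishes it for gradient span algorithms on isotropic Gaussian random functions $\mathbf f_N:\mathbb R^N\to\mathbb R$. Along the iterates, the function values and the inner products of gradients converge in probability to deterministic numbers as $N\to\infty$.

Their proof follows the random trajectory. At each step it computes the conditional law of the next value and gradient, in coordinates adapted to the previous gradients. This requires a theory of conditioning at random points, and it requires inverse covariance matrices to be carried through the limit. The theorem has a strict positive definiteness hypothesis, which a separate argument removes in the stationary case.

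We write down the limit first, and then check that the algorithm stays close to it. Informally, with the precise assumptions given in Section 2, the result is this.

> **For a fixed number of steps and in high dimension, a continuous gradient span algorithm, started at a point of given length on a smooth isotropic Gaussian random function, makes nearly the same progress as it does on an explicit deterministic function**
> $$F(x)=\mathbb E[\mathbf f_N(x)]+\sum_j\langle x,e_{j+1}\rangle\,\varphi_j(x).$$

The functions $\varphi_j$ are obtained by Gram–Schmidt orthonormalization along the deterministic trajectory. The proof rests on two lemmas.

1. Reflections move the random function into a position where it is close to $F$ along that trajectory (Lemma 9). This involves only deterministic evaluation points.
2. The answers to $q$ adaptive queries of a Gaussian function, and all their linear combinations, lie within $O(\sqrt q)$ standard deviations of their mean (Lemma 10). This makes nearby evaluation points give nearby gradients, uniformly in $N$.

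We never compute the conditional law of a gradient at a random point, and we never take the limit of an inverse matrix. Degenerate covariances therefore need no separate treatment. The same estimates give almost sure convergence, which Benning and Döring mention as a likely strengthening of their theorem.

**Related work.** The closest work is Benning and Döring (2026), which also appears in the thesis of Benning (2025). We know of no other proof at this level of generality. The setting is theirs. So is the observation that the derivatives orthogonal to all evaluation points are independent and identically distributed, which we rederive in Lemma 6. Their conditioning technique is formalized by Benning and Szymanski (2026). We use no result of these papers.

For random quadratic functions, predictable progress was shown by Deift and Trogdon (2021) and Paquette et al. (2023). Lemma 9 is a nonlinear form of the Householder tridiagonalization of Gaussian matrices (Trotter, 1984; Dumitriu and Edelman, 2002). Lu (2021) uses such reflections to simulate iterations driven by a random matrix.

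For Gaussian matrices and tensors, related limits follow from state evolution, which is proved by conditioning (Bayati and Montanari, 2011; Bolthausen, 2014; El Alaoui et al., 2021). Degenerate cases are usually handled there by an additional perturbation argument. Comparison with a process whose parameters are frozen at their limits is used for Gaussian matrix models by Reeves (2025) and Bosch (2026). These results assume a matrix or tensor representation of the objective.

Lemma 10 is a version of the classical fact that standardized Gaussian innovations remain standard normal under adaptive sampling (compare Wasilkowski and Woźniakowski, 1984). The $\varphi_j$ form the Newton basis of kernel interpolation (Müller and Schaback, 2009). Finally, $F$ reveals at most one new coordinate per step, like the chain functions used for oracle lower bounds (Carmon et al., 2020).

**Organisation of the article.** Section 2 contains the definitions and the theorem. Section 3 constructs the limiting function. Section 4 outlines the proof and then gives it in full.

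## 2 Setting and main results

We number coordinates from zero, regard $\mathbb R^N$ as a subspace of $\mathbb R^{N+1}$, and put
$$V_n:=\operatorname{span}\{e_0,\dots,e_n\}.$$
We call a function *differentiable* if it is continuous and has directional derivatives $D_vf(x)=\langle\nabla f(x),v\rangle$ for all $x$ and $v$. We write $Jf(x):=(f(x),\nabla f(x))$.

### 2.1 The algorithms

**Definition 1 (Gradient span algorithm).** Given a differentiable $f$ and a starting point $x_0$, a gradient span algorithm $\mathfrak G$ produces the iterates
$$x_n=h_n^{(x)}x_0+\sum_{a<n}h^{(g)}_{n,a}\nabla f(x_a),\qquad n\ge1.\tag{1}$$
The vector of prefactors $h_n$ is a Borel function, the same in every dimension, of $I_{n-1}(f,x_0)$. Here the *information* $I_n(f,x_0)$ lists the values $f(x_0),\dots,f(x_n)$ and all inner products among $x_0,\nabla f(x_0),\dots,\nabla f(x_n)$.

The algorithm is *$x_0$-agnostic* if $h_n^{(x)}=1$ and the prefactors ignore the inner products involving $x_0$.

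If $U$ is orthogonal, the run on $f\circ U$ from $U^{-1}x_0$ has iterates $U^{-1}x_n$ and gradients $U^{-1}\nabla f(x_n)$, by induction on $n$. Hence
$$I_n(f\circ U,U^{-1}x_0)=I_n(f,x_0).\tag{2}$$

### 2.2 The random functions

**Definition 2 (Scaled isotropic Gaussian random functions).** Let $\mathbf f_N:\mathbb R^N\to\mathbb R$ be a Gaussian random function for every $N$. We write $\mathbf f_N\sim\mathcal N(\mu,\kappa)$ if
$$\mathbb E[\mathbf f_N(x)]=\mu\big(\tfrac{\|x\|^2}2\big)=:\bar\mu(x),\qquad \operatorname{Cov}(\mathbf f_N(x),\mathbf f_N(y))=\tfrac1N\,\kappa\big(\tfrac{\|x\|^2}2,\tfrac{\|y\|^2}2,\langle x,y\rangle\big),$$
where $\mu$ and $\kappa$ do not depend on $N$. The sequence is *stationary* if $\mu$ is constant and the covariance depends on $x,y$ only through $\|x-y\|$.

**Assumption 3 (Smoothness).** Each $\mathbf f_N$ has differentiable paths, and the mean and covariance functions of $J\mathbf f_N$ are continuous.

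The first condition allows the algorithm to run. The second is automatic if the paths are $C^1$. It also follows from the chain rule if $\mu$ and $\kappa$ are $C^1$ and the second partial derivatives $\kappa_{12},\kappa_{13},\kappa_{23},\kappa_{33}$ exist and are continuous.

We use two standard facts throughout.

- Almost sure convergence of jointly Gaussian variables implies convergence in $L^2$. Derivatives of a Gaussian function are therefore jointly Gaussian with it, and differentiation commutes with means and covariances.
- The map $(f,x)\mapsto Jf(x)$ is jointly measurable when the differentiable functions carry the $\sigma$-algebra generated by point evaluations. This holds because $f$ is continuous and $\nabla f$ is a limit of difference quotients.

### 2.3 Main result

We begin with the stationary case, in which the starting point plays no role.

**Corollary 4 (Stationary case).** *Let $\mathbf f_N\sim\mathcal N(\mu,\kappa)$ be stationary and satisfy Assumption 3. Let $X_n$ be the iterates of an $x_0$-agnostic gradient span algorithm with continuous prefactors, started at any $X_0$ independent of $\mathbf f_N$. Then, for all $n$ and $a$,*
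$$\mathbf f_N(X_n)\quad\text{and}\quad\langle\nabla\mathbf f_N(X_n),\nabla\mathbf f_N(X_a)\rangle$$
*converge in probability to deterministic limits that do not depend on the law of $X_0$.*

In general the limit also depends on the length $\lambda\ge0$ of the starting point. Section 3 defines deterministic vectors $\mathscr I_n=\mathscr I_n(\mathfrak G,\mu,\kappa,\lambda)$ by an explicit recursion, for every gradient span algorithm.

**Theorem 5 (Predictable progress).** *Let $\mathbf f_N\sim\mathcal N(\mu,\kappa)$ satisfy Assumption 3, and fix $\lambda\ge0$ and $T\in\mathbb N_0$. Let $\mathfrak G$ be a gradient span algorithm such that $h_n$ is continuous at $\mathscr I_{n-1}$ for $1\le n\le T$.*

*For every $\epsilon>0$ there are $\delta,c,M>0$ such that, for every $N$ and every $X_0\in\mathbb R^N$ independent of $\mathbf f_N$,*
$$\mathbb P\Big(\|I_T(\mathbf f_N,X_0)-\mathscr I_T\|>\epsilon,\ \ \big|\|X_0\|-\lambda\big|\le\delta\Big)\le Me^{-cN}.\tag{3}$$
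*In particular, if $\|X_0\|\to\lambda$ in probability, then*
$$I_T(\mathbf f_N,X_0)\xrightarrow{\ p\ }\mathscr I_T\qquad(N\to\infty).$$

The last assertion is the conclusion of Theorem 12 of Benning and Döring (2026). If all dimensions are realized on one probability space and $\|X_0\|\to\lambda$ almost surely, then (3) and the Borel–Cantelli lemma give almost sure convergence.

*Proof of Corollary 4.* An $x_0$-agnostic algorithm sees the same values and gradients on $\mathbf f_N$ from $X_0$ as on $\mathbf f_N(X_0+\cdot)$ from $0$. By stationarity and independence, the shifted function has the law of $\mathbf f_N$. Apply Theorem 5 with $\lambda=0$. ∎

## 3 The limiting function

Put $\mathbf g:=\sqrt N(\mathbf f_N-\bar\mu)$. Its law is orthogonally invariant. Its covariance does not depend on $N$, so covariance identities may be checked in any larger dimension.

### 3.1 Derivatives in orthogonal directions

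For a unit vector $w$ orthogonal to $x$ and $y$, define
$$k(x,y):=\operatorname{Cov}(D_w\mathbf g(x),D_w\mathbf g(y)).$$
By isotropy, this does not depend on $w$, and $k(Ux,Uy)=k(x,y)$ for orthogonal $U$. Taking $w=e_N$ shows that $k$ is a continuous positive semidefinite kernel on each $\mathbb R^N$. If $\kappa$ is $C^1$, then $k$ is simply its partial derivative in the third argument.

**Lemma 6 (Orthogonal derivatives).** *For all $x,y,u$,*
$$\operatorname{Cov}(\mathbf g(x),D_v\mathbf g(y))=\langle x,v\rangle\,k(x,y)\qquad\text{if }v\perp y,\tag{4}$$
$$\operatorname{Cov}(D_u\mathbf g(x),D_v\mathbf g(y))=\langle u,v\rangle\,k(x,y)\qquad\text{if }v\perp x,y.\tag{5}$$

*Proof.* We may assume $\|v\|=1$. Choose a unit vector $w\perp x,y,v$, and let $U_t$ be the rotation of the $(v,w)$-plane by the angle $t$, from $v$ towards $w$. It fixes $y$, so isotropy shows that
$$\operatorname{Cov}\big(\mathbf g(U_tx),D_{U_tw}\mathbf g(y)\big)$$
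is constant in $t$. At $t=0$ we have $\frac d{dt}U_tx=\langle x,v\rangle w$ and $\frac d{dt}U_tw=-v$. The map $x\mapsto\operatorname{Cov}(\mathbf g(x),\nabla\mathbf g(y))$ is $C^1$ by Assumption 3, so the chain rule gives
$$\langle x,v\rangle k(x,y)-\operatorname{Cov}(\mathbf g(x),D_v\mathbf g(y))=0.$$
This is (4). If also $v\perp x$, then (4) gives
$$\operatorname{Cov}\big(\mathbf g(x+tu)-\mathbf g(x),D_v\mathbf g(y)\big)=t\langle u,v\rangle\, k(x+tu,y).$$
Divide by $t$ and let $t\to0$ to obtain (5). ∎

### 3.2 The recursion

Give the linear span of the functions $k(\cdot,y)$ its usual inner product, $\langle k(\cdot,x),k(\cdot,y)\rangle_k=k(x,y)$. Every $\varphi$ in this span satisfies $\varphi(y)=\langle\varphi,k(\cdot,y)\rangle_k$.

From now on, lower case $x_n$ denotes the following deterministic sequence. Start with $x_0:=\lambda e_0$. Given $x_a\in V_a$ for $a\le n$, proceed in three steps.

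1. Apply Gram–Schmidt to $k(\cdot,x_0),\dots,k(\cdot,x_n)$, obtaining
$$\varphi_j=\sum_{a\le j}c_{ja}\,k(\cdot,x_a),\qquad j\le n.$$
If $k(\cdot,x_j)$ lies in the span of its predecessors, take all $c_{ja}=0$, so that $\varphi_j=0$. The nonzero $\varphi_j$ are orthonormal.
2. Put
$$\psi_j(x):=\langle x,e_{j+1}\rangle\,\varphi_j(x),\qquad F_n:=\bar\mu+\sum_{j\le n}\psi_j.$$
3. Let $x_{n+1}$ be iterate number $n+1$ of $\mathfrak G$ on $F_n$, started at $x_0$.

Since $k(\cdot,x_a)$ lies in the span of $\varphi_0,\dots,\varphi_a$, we have
$$\varphi_j(x_a)=0\quad\text{for }j>a,\qquad\qquad\sum_{j\le a}\varphi_j(x_a)^2=k(x_a,x_a).\tag{6}$$
Since $x_0,\dots,x_j\in V_j$, we also have
$$\varphi_j\circ U=\varphi_j\quad\text{for every orthogonal $U$ that fixes $V_j$ pointwise.}\tag{7}$$

**Lemma 7 (Consistency).** *The recursion is well defined, with $x_n\in V_n$ for all $n$. In every dimension $N\ge n+2$, the run of $\mathfrak G$ on $F_n$ begins with $x_0,\dots,x_{n+1}$. For $a,j\le n$, the vectors $J\psi_j(x_a)$ and $JF_n(x_a)=JF_a(x_a)$ do not depend on $N$.*

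*Proof.* We argue by induction on $n$. By (4),
$$\psi_j(x)=\sum_{a\le j}c_{ja}\operatorname{Cov}(\mathbf g(x),\partial_{j+1}\mathbf g(x_a)),$$
so $\psi_j$ and $F_n$ are differentiable. Fix $a\le n$.

For $j>a$, both factors of $\psi_j$ vanish at $x_a$, by (6). One is linear and the other is continuous, so $J\psi_j(x_a)=0$. Hence $JF_n(x_a)=JF_a(x_a)$, and the run on $F_n$ reproduces $x_0,\dots,x_n$.

Now let $S$ be the identity on $V_{a+1}$ and minus the identity on $V_{a+1}^\perp$. It fixes $x_a$, and it leaves $\bar\mu,\psi_0,\dots,\psi_a$ invariant by (7). Their gradients at $x_a$ are therefore fixed by $S$. So these gradients lie in $V_{a+1}$ and can be computed there, whatever $N$ is. By (1), $x_{n+1}\in V_{n+1}$. ∎

The limiting information is
$$\mathscr I_n:=I_n(F_n,x_0).$$
By Lemma 7 it equals $I_n(F_T,x_0)$ for every $T\ge n$.

**Example 8 (Quadratic functions).** Let $\mu=0$, $\lambda=1$ and $\operatorname{Cov}(\mathbf g(x),\mathbf g(y))=\langle x,y\rangle^2$, so that $k(x,y)=2\langle x,y\rangle$. For gradient descent with a nonzero learning rate, the recursion gives $\varphi_j=\pm\sqrt2\langle\cdot,e_j\rangle$ and
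$$F_n(x)=\sqrt2\sum_{j\le n}\pm\langle x,e_j\rangle\langle x,e_{j+1}\rangle.$$
Up to signs, this is the familiar limit of the tridiagonal form of a Gaussian symmetric matrix.

## 4 Proof of the main result

Fix $T$. By enlarging $M$, we may assume $N\ge T+3$.

We may also assume $X_0=\|X_0\|e_0$. Indeed, let $U$ be the reflection that exchanges these two vectors, or the identity if they agree. Given $X_0$, the function $\mathbf f_N\circ U$ has the law of $\mathbf f_N$, and (2) applies.

### 4.1 Sketch of the proof

Consider the part of $\nabla\mathbf g(x_0)$ orthogonal to $e_0$. Unless it vanishes, it is a multiple of a standard Gaussian vector $\Gamma_0$, and regression on this vector gives
$$\mathbf g(x)=\langle x,\Gamma_0\rangle\varphi_0(x)+\mathbf r_0(x).$$
The remainder is independent of $\Gamma_0$ and has no preferred direction orthogonal to $e_0$. We can therefore reflect $\Gamma_0$ onto the $e_1$-axis without changing the law of the remainder. Since $\|\Gamma_0\|\approx\sqrt N$, this puts the term $\psi_0$ into $\mathbf f_N$. Repeating the step at $x_1,\dots,x_T$ produces $F_T$.

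The actual iterates differ slightly from the points $x_n$, so we also need a continuity estimate. The algorithm reads $O(N)$ numbers, and by choosing them adaptively it can gain at most a factor $O(\sqrt N)$ over a standard deviation. The scaling $N^{-1/2}$ cancels this factor.

### 4.2 Reflecting the function into position

For $j\le T$ and $j<i<N$, define
$$\eta_{ji}:=\sum_{a\le j}c_{ja}\,\partial_i\mathbf g(x_a),\qquad\Gamma_j:=\sum_{i>j}\eta_{ji}e_i,\qquad\gamma_j:=\frac{\|\Gamma_j\|}{\sqrt N}.$$
The vector $e_i$ is orthogonal to $x_0,\dots,x_j$. So Lemma 6 gives, for $l\le j$ and $i'>l$,
$$\operatorname{Cov}(\mathbf g(x),\eta_{ji})=\langle x,e_i\rangle\varphi_j(x),\qquad\operatorname{Cov}(\eta_{li'},\eta_{ji})=\langle e_{i'},e_i\rangle\langle\varphi_l,\varphi_j\rangle_k.\tag{8}$$
Thus the $\Gamma_j$ are independent. Each is a standard Gaussian vector in $V_j^\perp$, except that $\Gamma_j=0$ when $\varphi_j=0$.

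By (8), the residual of $\mathbf g$ after regression on $\Gamma_0,\dots,\Gamma_n$ is
$$\mathbf r_n(x):=\mathbf g(x)-\sum_{j\le n}\langle x,\Gamma_j\rangle\varphi_j(x).$$
It is a centered Gaussian function with differentiable paths, independent of $(X_0,\Gamma_0,\dots,\Gamma_n)$. With $P_j$ the orthogonal projection onto $V_j^\perp$,
$$\operatorname{Cov}(\mathbf r_n(x),\mathbf r_n(y))=\operatorname{Cov}(\mathbf g(x),\mathbf g(y))-\sum_{j\le n}\langle P_jx,P_jy\rangle\varphi_j(x)\varphi_j(y).\tag{9}$$

**Lemma 9 (Reflection).** *Let*
$$\tilde{\mathbf f}:=\bar\mu+\sum_{j\le T}\gamma_j\psi_j+\frac{\mathbf r_T}{\sqrt N}.$$
*Then $(X_0,I_T(\mathbf f_N,X_0))$ and $(X_0,I_T(\tilde{\mathbf f},X_0))$ have the same law.*

*Proof.* Put $\mathbf r_{-1}:=\mathbf g$ and
$$\mathbf f^{(n)}:=\bar\mu+\sum_{j<n}\gamma_j\psi_j+\frac{\mathbf r_{n-1}}{\sqrt N},$$
so that $\mathbf f^{(0)}=\mathbf f_N$ and $\mathbf f^{(T+1)}=\tilde{\mathbf f}$.

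For $n\le T$, let $U$ be the reflection that exchanges $\Gamma_n$ and $\|\Gamma_n\|e_{n+1}$, or the identity if they agree. It fixes $V_n$ pointwise. By (7), it leaves $\bar\mu$, $\varphi_n$ and $\psi_0,\dots,\psi_{n-1}$ invariant. Since $\mathbf r_{n-1}=\langle\cdot,\Gamma_n\rangle\varphi_n+\mathbf r_n$, we get
$$\mathbf f^{(n)}\circ U=\bar\mu+\sum_{j\le n}\gamma_j\psi_j+\frac{\mathbf r_n\circ U}{\sqrt N}.$$
The covariance (9) is invariant under every orthogonal map that fixes $V_n$ pointwise. Hence, given $(X_0,\Gamma_0,\dots,\Gamma_n)$, the functions $\mathbf r_n\circ U$ and $\mathbf r_n$ have the same law.

It follows that $(X_0,\mathbf f^{(n)}\circ U)$ has the law of $(X_0,\mathbf f^{(n+1)})$. As $U$ fixes $X_0$, composition with $U$ does not change the information, by (2). Apply this for $n=0,\dots,T$. ∎

Write $\mathbf r:=\mathbf r_T$. At the deterministic points, almost all of its gradient vanishes:
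$$\partial_i\mathbf r(x_n)=0\quad\text{almost surely, for }n\le T<i.\tag{10}$$
Indeed, $\partial_i\mathbf g(x_n)$ has variance $k(x_n,x_n)$, and its covariance with $\eta_{ji}$ is $\varphi_j(x_n)$ by (5). Its residual variance is therefore at most $k(x_n,x_n)-\sum_{j\le n}\varphi_j(x_n)^2$, which is zero by (6).

### 4.3 Adaptive queries

A *query* is a functional of the form $f\mapsto f(x)$ or $f\mapsto\partial_if(x)$. Queries $\ell_1,\dots,\ell_q$ are *adaptive* for a random function $\mathbf z$ if $\ell_1$ is deterministic and each $\ell_j$ is a Borel function of $\ell_1(\mathbf z),\dots,\ell_{j-1}(\mathbf z)$.

For a fixed linear combination $\ell$ of queries, let $\sigma_{\mathbf z}(\ell)$ be the standard deviation of $\ell(\mathbf z)$. For random $\ell$, the same symbol means this deterministic function evaluated at $\ell$.

**Lemma 10 (Adaptive queries).** *Let $\mathbf z$ be a centered Gaussian function with differentiable paths, and let $\ell_1,\dots,\ell_q$ be adaptive for $\mathbf z$. There is a random variable $R\ge0$ with $\mathbb E[e^{R^2/4}]\le2^{q/2}$ such that, almost surely,*
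$$|\ell(\mathbf z)|\le R\,\sigma_{\mathbf z}(\ell)\qquad\text{for all }\ell\in\operatorname{span}\{\ell_1,\dots,\ell_q\}.$$

*Proof.* Define
$$R^2:=\sup\big\{2\ell(\mathbf z)-\sigma_{\mathbf z}(\ell)^2:\ \ell\in\operatorname{span}\{\ell_1,\dots,\ell_q\}\big\}.$$
Rational coefficients suffice in the supremum, so $R$ is measurable. When $R$ is finite, replacing $\ell$ by $t\ell$ and optimizing over $t$ gives the stated inequality. It remains to prove the moment bound. We use induction on $q$, for all $\mathbf z$ at once. The case $q=0$ is trivial.

Let $\xi:=\ell_1(\mathbf z)/\sigma_{\mathbf z}(\ell_1)$, with $\xi:=0$ if the denominator vanishes. Put
$$u(x):=\operatorname{Cov}(\mathbf z(x),\xi),\qquad\mathbf z':=\mathbf z-\xi u.$$
Then $\mathbf z'$ is a centered Gaussian function with differentiable paths. It is independent of $\xi$, and $\ell_1(\mathbf z')=0$ almost surely. For every $\ell$ we have $\sigma_{\mathbf z}(\ell)^2=\ell(u)^2+\sigma_{\mathbf z'}(\ell)^2$, and so
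$$2\ell(\mathbf z)-\sigma_{\mathbf z}(\ell)^2=\big[2\xi\,\ell(u)-\ell(u)^2\big]+\big[2\ell(\mathbf z')-\sigma_{\mathbf z'}(\ell)^2\big].$$
The first bracket is at most $\xi^2$. The second does not change when a multiple of $\ell_1$ is added to $\ell$. Therefore
$$R^2\le\xi^2+R'^2,$$
where $R'$ is defined in the same way from $\mathbf z'$ and $\ell_2,\dots,\ell_q$.

For each fixed value of $\xi$, these $q-1$ queries are adaptive for $\mathbf z'$, because $\ell_j(\mathbf z)=\xi\ell_j(u)+\ell_j(\mathbf z')$. Independence, Fubini's theorem and the induction hypothesis give
$$\mathbb E[e^{R^2/4}]\le\mathbb E[e^{\xi^2/4}]\,2^{(q-1)/2}\le2^{q/2}.\qquad∎$$

### 4.4 Proof of Theorem 5

By Lemma 9 we may run the algorithm on $\tilde{\mathbf f}$. Denote its iterates by $X_0,\dots,X_T$.

**Step 1: A likely event.** Condition on $(X_0,\Gamma_0,\dots,\Gamma_T)$. This leaves the law of $\mathbf r$ unchanged, and $\tilde{\mathbf f}-\mathbf r/\sqrt N$ becomes a fixed function. The entries of
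$$J\mathbf r(x_0),\dots,J\mathbf r(x_T),\ J\mathbf r(X_0),\dots,J\mathbf r(X_T)$$
are then the answers to $q=2(T+1)(N+1)$ adaptive queries. Let $R$ be the corresponding variable from Lemma 10.

For $\delta\in(0,1)$, let $A_\delta$ be the event that $\|X_0-x_0\|\le\delta$ and the following three conditions hold:

- (a) $|\gamma_j-1|\le\delta$ for all $j\le T$ with $\varphi_j\neq0$;
- (b) $\|J\mathbf r(x_n)\|\le\delta\sqrt N$ for all $n\le T$;
- (c) $R^2\le4q$.

Each of the three fails with exponentially small probability. For (a), $N\gamma_j^2$ is chi-square with $N-j-1$ degrees of freedom. For (b), equation (10) leaves at most $T+2$ nonzero entries in $J\mathbf r(x_n)$. Each is a centered Gaussian whose variance is at most that of the same entry of $J\mathbf g(x_n)$, which does not depend on $N$. For (c), Markov's inequality gives the bound $2^{q/2}e^{-q}\le e^{-N}$.

Since $\|X_0-x_0\|=|\|X_0\|-\lambda|$, there are $c,M>0$, depending on $\delta$ but not on $N$ or $X_0$, such that
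$$\mathbb P\big(A_\delta^c,\ |\|X_0\|-\lambda|\le\delta\big)\le Me^{-cN}.\tag{11}$$

On $A_\delta$, conditions (a) and (b) give
$$\|J\tilde{\mathbf f}(x_n)-JF_T(x_n)\|\le\delta\Big(1+\sum_{j\le T}\|J\psi_j(x_n)\|\Big)\le L\delta,\qquad n\le T,\tag{12}$$
where $L$ does not depend on $N$, by Lemma 7.

**Step 2: Continuity, uniformly in the dimension.** Let $\omega(t)$ be the supremum of $|\ell(\bar\mu)|+\sigma_{\mathbf g}(\ell)$ over the functionals
$$\ell(f)=f(x)-f(y)\qquad\text{and}\qquad\ell(f)=D_vf(x)-D_vf(y)\tag{13}$$
with $\|y\|\le\max_{n\le T}\|x_n\|$, $\|x-y\|\le t$ and $\|v\|=1$.

An orthogonal map takes $x,y,v$ into $\mathbb R^3$, so by isotropy $\omega$ does not depend on $N$. In $\mathbb R^3$, the quantity $|\ell(\bar\mu)|+\sigma_{\mathbf g}(\ell)$ is continuous in $(x,y,v)$ by Assumption 3, and it vanishes when $x=y$. Uniform continuity on compact sets gives $\omega(t)\to0$ as $t\to0$.

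Every linear combination $\ell$ of queries satisfies
$$|\ell(\psi_j)|\le\sigma_{\mathbf g}(\ell),\qquad\sigma_{\mathbf r}(\ell)\le\sigma_{\mathbf g}(\ell).$$
The first inequality is Cauchy–Schwarz, since $\psi_j=\operatorname{Cov}(\mathbf g(\cdot),\eta_{j,j+1})$ by (8). The second holds because regression reduces variance.

Take $x=X_n$ and $y=x_n$ in (13). All these functionals lie in the span of the queries of Step 1, so Lemma 10 applies to them simultaneously. On $A_\delta$ we have $\gamma_j\le2$ and $R/\sqrt N\le4\sqrt{T+1}$. Hence
$$|\ell(\tilde{\mathbf f})|\le|\ell(\bar\mu)|+\Big(\sum_{j\le T}\gamma_j+\frac R{\sqrt N}\Big)\sigma_{\mathbf g}(\ell)\le6(T+1)\,\omega(\|X_n-x_n\|).$$
Taking the supremum over $v$ and combining with (12), we obtain on $A_\delta$
$$\|J\tilde{\mathbf f}(X_n)-JF_T(x_n)\|\le L\delta+12(T+1)\,\omega(\|X_n-x_n\|),\qquad n\le T.\tag{14}$$

**Step 3: Induction along the trajectory.** Call a random vector *small* if its norm on $A_\delta$ tends to zero as $\delta\to0$, uniformly in $N$, in $X_0$ and in the outcome.

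The vector $X_0-x_0$ is small. Suppose that $X_a-x_a$ is small for all $a\le n$. By (14), so is $J\tilde{\mathbf f}(X_a)-JF_T(x_a)$ for all $a\le n$. The vectors $x_0$ and $JF_T(x_a)$ do not depend on $N$, so the differences of the inner products are small too. Thus
$$I_n(\tilde{\mathbf f},X_0)-\mathscr I_n\quad\text{is small.}$$
If $n<T$, continuity of $h_{n+1}$ at $\mathscr I_n$ shows that the prefactors of the two runs differ by a small vector. By (1), $X_{n+1}-x_{n+1}$ is small.

By induction, $I_T(\tilde{\mathbf f},X_0)-\mathscr I_T$ is small. Choose $\delta$ so that its norm is at most $\epsilon$ on $A_\delta$. Then (11) and Lemma 9 give (3). ∎

## 5 Outlook

The number of steps is fixed throughout. Letting it grow with $N$ would require quantitative bounds on $\omega$ and on the prefactors, since Step 3 composes their moduli of continuity $T$ times. Coordinatewise preconditioners such as Adam remain outside the theorem. They do not satisfy the invariance (2), on which Lemma 9 depends.
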